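# Optimal Depth for Robust Memorization with ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of networks is an optimal robust memorization if it can fit every dataset of $N$ points in $\mathbb R^n$ under every $L_\infty$ perturbation budget below half the separation between the classes. Yu, Gao and Zhang achieved this with width $3n+1$ and depth $2N+1$. First, we show that width $w$ requires depth $\Omega(Nn/w^2)$ when $N\ge n^2$. Second, we reduce the depth of their construction to $O(N/n+\sqrt N)$ without increasing the width or the order of the number of nonzero parameters. For $N\ge n^2$ this depth is optimal. In that range the number of neurons falls from $O(Nn)$ to $O(N)$, and the size of the fully connected architecture falls from $O(Nn^2)$ to the optimal $O(Nn)$. Finally, for every width $w\ge n+2$ and all sufficiently large $N$, we prove that the optimal depth is $\Theta(Nn/w^2)$, with absolute constants. Width $n$ is insufficient at any depth.

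## 1 Introduction

A network memorizes a labeled dataset if it returns the correct label at each sample. For well separated data, about $\sqrt N$ parameters suffice to memorize $N$ samples (Vardi et al., 2022). Such a network may change its answer under a very small perturbation of the input, so it is natural to ask how much larger a robust network must be.

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times[L]$, and let $\lambda_{\mathcal D}$ be the least $L_\infty$ distance between samples with different labels. A network is a *robust memorization* of $\mathcal D$ with budget $\mu$ if it predicts $y_i$ on the whole cube of radius $\mu$ around each $x_i$. This is possible only for $\mu<\lambda_{\mathcal D}/2$. Following Yu et al. (2024), a hypothesis space is an *optimal robust memorization* if it contains such a network for every $\mu<\lambda_{\mathcal D}/2$.

The main theorem of Yu et al. (2024, Theorem 4.8) gives an optimal robust memorization of width $3n+1$ and depth $2N+1$, with $O(Nn)$ nonzero parameters. As Kim et al. (2025) point out, the fully connected architecture has $O(Nn^2)$ parameters. Egosi et al. (2025) reduce the width to $n+4$, at depth $O(Nn)$. Both constructions spend at least one neuron on each coordinate of each sample. We show that this is unnecessary, by answering three questions.

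**Question Q1**: How deep must an optimal robust memorization of width $w$ be?

**Theorem 1.1** (Informal). *For $N\ge n^2$, optimal robust memorization needs $\Omega(Nn)$ nonzero parameters, and hence depth $\Omega(Nn/w^2)$ at width $w$. For $N\ge4^n$, it is impossible at width $n$.*

At width $3n+1$, the depth bound is $\Omega(N/n)$. This is a factor of order $n$ below the known construction.

**Question Q2**: Can this factor be saved without widening the network?

**Theorem 1.2** (Informal). *For all $N$ and $n$, networks of width $3n$ and depth $O(N/n+\sqrt N)$, with $O(Nn)$ nonzero parameters, are an optimal robust memorization.*

This reduces the depth, the number of neurons and the size of the fully connected architecture by a factor of order $\min\{n,\sqrt N\}$. When $N\ge n^2$, a constant number of neurons per sample is enough, although each cube has $2n$ faces.

**Question Q3**: What is the optimal depth at other widths?

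The narrow case is the most delicate. At width $n+2$, a network that carries its input from layer to layer has only two neurons left. This suggests that only $O(n)$ of the roughly $n^2$ weights in a layer can be useful. We show that a constant fraction of them can be used.

**Theorem 1.3** (Informal). *For every $w\ge n+2$ and all sufficiently large $N$, the least depth of an optimal robust memorization of width $w$ is $\Theta(Nn/w^2)$. The implied constants are absolute.*

The table compares the constructions. Its last column counts all weights and biases, including zeros, and $C$ is an absolute constant.

| | Width | Depth | Neurons | All parameters |
|---|---|---|---|---|
| Yu et al. (2024) | $3n+1$ | $2N+1$ | $O(Nn)$ | $O(Nn^2)$ |
| Egosi et al. (2025) | $n+4$ | $O(Nn)$ | $O(Nn^2)$ | $O(Nn^3)$ |
| Theorem 1.2, $N\ge n^2$ | $3n$ | $\Theta(N/n)$ | $O(N)$ | $\Theta(Nn)$ |
| Theorem 1.3, $N\ge(2n)^{Cn}$ | $n+2$ | $\Theta(N/n)$ | $O(N)$ | $\Theta(Nn)$ |

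Our bounds do not depend on the number of labels, the diameter of the data or the gap $\lambda_{\mathcal D}-2\mu$. The price is that our weights can be much larger than those of Yu et al. (2024).

## 2 Related Work

**Memorization.** Vardi et al. (2022) memorize separated data with $\widetilde O(\sqrt N)$ parameters by storing blocks of samples in the digits of the weights. The underlying bit extraction goes back to Bartlett et al. (1998). Yang & Yang (2026) study the corresponding trade-off between width and depth. Without quantitative separation, $\Omega(N)$ parameters are necessary (Sontag, 1997; Siegel, 2023). The counting step of our lower bound follows Siegel's use of Warren's theorem.

**Robust Memorization.** Li et al. (2022) gave networks of nearly linear size in $Nn$ for budgets below $\lambda_{\mathcal D}/4$, and a lower bound $\Omega(\sqrt{Nn})$. Yu et al. (2024) reached every admissible budget, proved that width at least $n$ is necessary, and asked for the optimal number of parameters. Egosi et al. (2025) showed that smaller budgets permit logarithmic width. Kim et al. (2025) count all parameters as a function of the budget, mainly in the Euclidean norm. Near the largest budget, their bounds are $\widetilde O(Nn^2)$ and $\Omega(n\min\{N,n\}+\sqrt{Nn})$.

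**Techniques.** We use the theorem of Daubechies et al. (2022) on univariate splines. Replacing a maximum by a sum of exponentials is familiar from min-plus matrix multiplication (Yuval, 1976). Our hard datasets use strict convexity in the manner of Behrend (1946) and Ruzsa & Szemerédi (1978). The obstruction at width $n$ is the topological argument of Johnson (2019); see also Hanin & Sellke (2017).

For narrow networks we use registers, as in Hanin & Sellke (2017), and shifted grids, as in Yarotsky (2018) and Lu et al. (2021). Undoing a computation with the help of its history is due to Bennett (1973). Computing in occupied memory and then restoring it is the idea of catalytic computation (Buhrman et al., 2014).

## 3 Preliminaries

We write $[L]=\{1,\dots,L\}$, $\sigma(t)=\max\{t,0\}$, and $x^{(j)}$ for the $j$-th coordinate of $x$. Logarithms have base 2. Implied constants are absolute unless stated otherwise.

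A network $\mathcal F:\mathbb R^n\to\mathbb R$ has hidden layers $X_l=\sigma(W_lX_{l-1}+b_l)$ and an affine output layer, with no skip connections. Its depth is the number of hidden layers plus one, and its width is the size of its largest hidden layer. It *predicts* $y\in[L]$ at $x$ if $y$ is the unique label nearest to $\mathcal F(x)$.

**Definition 3.1.** $\mathbf H_{n,d,w,p}$ is the set of networks on $\mathbb R^n$ with depth at most $d$, width at most $w$ and at most $p$ nonzero parameters. A symbol $*$ removes the corresponding restriction.

**Definition 3.2.** For $n\ge1$ and $N,L\ge2$, let $\mathcal D_{n,L,N}$ be the set of datasets $\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times[L]$ in which at least two labels occur and
$$\lambda_{\mathcal D}=\min_{y_i\ne y_k}\|x_i-x_k\|_\infty>0 .$$
For a budget $0<\mu<\lambda_{\mathcal D}/2$, put
$$e^\pm_{ij}=x_i^{(j)}\pm\mu,\qquad Q_i=\prod_{j=1}^n[e^-_{ij},e^+_{ij}].$$
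A *robust memorization with budget $\mu$* is a network that predicts $y_i$ on $Q_i$ for every $i$.

Cubes with different labels are disjoint, so
$$y_i\neq y_k\quad\Longrightarrow\quad e^+_{ij}<e^-_{kj}\ \text{ or }\ e^+_{kj}<e^-_{ij}\ \text{ for some }j.\tag{1}$$
Cubes with the same label may overlap.

**Definition 3.3.** A hypothesis space is an *optimal robust memorization for $\mathcal D_{n,L,N}$* if it contains a robust memorization for every $\mathcal D\in\mathcal D_{n,L,N}$ and every $0<\mu<\lambda_{\mathcal D}/2$. Let $d^*(n,N,w)$ be the least $d$ for which $\mathbf H_{n,d,w,*}$ has this property, or $\infty$ if there is none. We omit $L$ from the notation because our bounds hold for all $L\ge2$.

## 4 Optimal Robust Memorization with Few Neurons

We first give necessary conditions and then a construction that meets them. Theorem 1.1 follows from Theorem 4.1 and Proposition 4.2, and Theorem 1.2 from Theorem 4.3.

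### 4.1 Necessary Conditions on Depth and Width

**Theorem 4.1.** *If $\mathbf H_{n,*,*,p}$ is an optimal robust memorization for $\mathcal D_{n,L,N}$, then for every integer $r\ge1$,*
$$p\ge6^{-r-1}N\min\{n,N^{r/(r+2)}\}.$$
*In particular, if $N\ge n^2$ and $w\ge n$, then $p\ge Nn/216$ and $d^*(n,N,w)\ge Nn/(432w^2)$.*

**Proof Sketch.** At radius $\lambda_{\mathcal D}/2$, two cubes with different labels may touch along a face. As the budget approaches this radius, the network must locate the common face with arbitrary precision. We arrange the cubes so that there are many such contacts and their positions vary independently. Counting sign patterns shows that each contact costs a parameter. The proof is in Appendix B.1. ∎

**Proposition 4.2.** *If $N\ge4^n$ and $w\le n$, then $d^*(n,N,w)=\infty$.*

The proof is in Appendix B.2.

### 4.2 A Construction of Optimal Depth

**Theorem 4.3.** *For every $w\ge3n$, the space $\mathbf H_{n,d,w,p}$ is an optimal robust memorization for $\mathcal D_{n,L,N}$ with*
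$$d=O\!\left(1+\frac{N+n\sqrt N}{w}\right),\qquad p=O(Nn).$$
*The network can be chosen to equal $y_i$ on $Q_i$ for every $i$.*

**Proof Sketch.** Sort the endpoints $e^\pm_{ij}$ in coordinate $j$. Let $U_j$ and $V_j$ be the piecewise linear functions with values $(2n+1)^k$ and $(2n+1)^{-k}$ at the $k$-th endpoint, and put
$$S_i(x)=\sum_{j=1}^n\left(\frac{U_j(x^{(j)})}{U_j(e^+_{ij})}+\frac{V_j(x^{(j)})}{V_j(e^-_{ij})}\right).\tag{2}$$
Then $S_i\le2n$ on $Q_i$, while $S_i\ge2n+1$ on every cube with another label. All the $S_i$ are linear in the same $2n$ features. Once these features have been computed, one neuron tests a whole cube. The proof is in Appendix B.3. ∎

Theorems 4.1 and 4.3 give the following.

**Corollary 4.4.** *Let $N\ge n^2$. Then $d^*(n,N,3n)$ and $d^*(n,N,3n+1)$ are both $\Theta(N/n)$. The least number of parameters of an optimal robust memorization is $\Theta(Nn)$, whether or not zero entries are counted.*

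*Remark* 4.5. Taking $w=3\lceil N+n\sqrt N\rceil$ in Theorem 4.3 gives an optimal robust memorization of constant depth with $O(N+n\sqrt N)$ neurons.

## 5 Optimal Robust Memorization at Every Width from $n+2$

Theorem 1.3 is the second statement of the following theorem.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every $w\ge n+2$,*
$$d^*(n,N,w)\le C\left(\frac{Nn}{w^2}+nw\log N\right)+\sqrt N\,(C\log N)^n .$$
*Consequently, there is an absolute constant $C'$ such that*
$$d^*(n,N,w)=\Theta\!\left(\frac{Nn}{w^2}\right)\qquad\text{whenever } w\ge n+2\text{ and }N\ge\max\{w^8,(2n)^{C'n}\}.$$

**Proof Sketch.** The main tool is a lookup in a table of real numbers that uses $\Omega(w^2)$ table entries per layer. It runs in the neurons that already hold the input. For any given input it damages at most one of them, and a checksum in one spare neuron repairs the damage exactly.

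With these lookups, binary search replaces each coordinate by its approximate rank among the endpoints. This accounts for the term $Nn/w^2$. Ranks have only $O(\log N)$ digits, so bit extraction solves the remaining problem in $o(N)$ layers for fixed $n$.

A continuous network cannot make every comparison exactly. We therefore make the computation reversible on all inputs, discard its answer whenever a comparison is too close, and repeat it with shifted thresholds. The second spare neuron keeps the largest answer that was not discarded. The proof is in Appendix C. ∎

*Remark* 5.2. For large $N$, Theorem 5.1 and Proposition 4.2 determine the order of $d^*(n,N,w)$ at every width except $n+1$. In particular, narrowing the network from $3n+1$ to $n+2$ costs only a constant factor in depth.

## 6 Conclusion

Optimal robust memorization does not need a neuron for each face of each cube. At width $3n$, its depth is $\Theta(N/n)$ as soon as $N\ge n^2$. At every width $w\ge n+2$, its depth is $\Theta(Nn/w^2)$ for large $N$.

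**Problems for further study.** We have not determined the optimal depth at width $n+1$. The threshold on $N$ in Theorem 5.1 is exponential in $n\log n$, and we do not know whether a polynomial threshold suffices. For $N$ much smaller than $n^2$, it is open whether the term $\sqrt N$ in Theorem 1.2 is necessary. Finally, our constructions use numbers that are exponentially large in $N$, and it would be useful to reach the same depths with moderate weights.

## References

- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.
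- I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 2022. arXiv:1905.02199.
- A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.
- Y. Kim, C. Moon, C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025. arXiv:2510.24643.
- B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. *NeurIPS*, 2022.
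- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- J. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.
- E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
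- L. Yu, X.-S. Gao, L. Zhang. Optimal robust memorization with ReLU neural networks. *ICLR*, 2024.
- G. Yuval. An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. *Inform. Process. Lett.*, 1976.

## A Preliminary Results about Networks of Given Width

On a compact set of inputs, a continuous quantity $z$ can be *carried* through a layer by one neuron, since $z=\sigma(z+c)-c$ for large $c$.

A *program* on $w$ real registers is a sequence of steps of two kinds.

- An affine map of the register vector. Its cost is 0.
- A simultaneous update $R_k\leftarrow\max\{R_k,\varphi_k\}$ for $k$ in a set $I$, where each $\varphi_k$ is affine in the registers outside $I$. The same update with $\min$ is also allowed. Its cost is 1.

**Lemma A.1.** *On any compact set, a program of cost $c$ on $w$ registers is computed by a network of width at most $w$ and depth $c+1$.*

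*Proof.* We have $\max\{R_k,\varphi_k\}=\varphi_k+\sigma(R_k-\varphi_k)$ and $\min\{R_k,\varphi_k\}=\varphi_k-\sigma(\varphi_k-R_k)$. Use one neuron for each $k\in I$ and carry the other registers. The new register vector is affine in these $w$ neurons. Affine maps are absorbed into the next layer. ∎

The next lemma handles bounded widths. It is a sequential form of the construction of Yu et al. (2024); compare Egosi et al. (2025).

**Lemma A.2.** *A network of width $n+2$ and depth $O(Nn)$ can equal $y_i$ on $Q_i$ for every $i$.*

*Proof.* Let $K=L/(\lambda_{\mathcal D}-2\mu)$. Let $E_i(x)$ be the minimum of $y_i$ and the $2n$ affine functions $y_i+K(\mu\pm(x^{(j)}-x_i^{(j)}))$. Then $E_i\le y_i$ everywhere, $E_i=y_i$ on $Q_i$, and $E_i\le0$ on cubes with other labels. Hence $\max\{0,E_1,\dots,E_N\}$ is as required. A program of cost $O(Nn)$ computes it with $n$ registers for $x$, one for the running minimum and one for the running maximum. ∎

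**Lemma A.3** (Daubechies et al., 2022, Theorem 3.1). *Let $r\ge8$ and $M\ge1$. A continuous piecewise linear function on a compact interval with at most $M$ breakpoints is computed by a network of width $r$ with $2\lceil M/((r-2)\lfloor(r-2)/6\rfloor)\rceil$ hidden layers.*

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Consider a family $\mathcal D(t)\in\mathcal D_{n,L,N}$, indexed by $t\in(0,1/4)^E$, with labels 1 and 2 and separation $2R$, where $R\ge1$ is fixed. We say that it has *$E$ free contacts* if the following holds. For each $e\in[E]$ there are a point $\xi_e$ and a coordinate $j(e)$, both independent of $t$, such that $\mathcal D(t)$ has samples $(x,1)$ and $(x',2)$ with
$$x^{(j(e))}+R=\xi_e^{(j(e))}+t_e=x'^{(j(e))}-R,$$
and in every other coordinate both $x$ and $x'$ are within $R-1/4$ of $\xi_e$.

**Step 1. A family with $E$ free contacts forces $p\ge E$.**

Fix an integer $J\ge1$. For $e\in[E]$ and $i\in[J]$, let $\xi_{e,i}$ be $\xi_e$ with coordinate $j(e)$ increased by $i/(4J)$. For $(i_e)\in[J]^E$, take
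$$t_e=\frac{i_e-1/2}{4J},\qquad \mu=R-\frac1{8J}.$$
A robust memorization of $\mathcal D(t)$ with budget $\mu$ predicts 1 at $\xi_{e,i}$ for $i<i_e$, and predicts 2 there for $i\ge i_e$. So the functions $\mathcal F-3/2$, for $\mathcal F\in\mathbf H_{n,*,*,p}$, produce at least $J^E$ sign vectors on these $EJ$ points.

A nonconstant network with at most $p$ nonzero parameters has depth at most $p$. After deleting neurons with no nonzero outgoing weight, it has at most $p$ hidden neurons. It therefore suffices to consider finitely many architectures, each with at most $p$ variable parameters.

Fix an architecture and an input. For each of the at most $2^p$ activation patterns, all preactivations and $\mathcal F-3/2$ are polynomials of degree at most $p$ in the parameters. The signs of these at most $(p+1)2^p$ polynomials determine the true activation pattern, layer by layer, and then the sign of $\mathcal F-3/2$.

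By Warren (1968), in the form given by Goldberg & Jerrum (1995), $s\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8\mathrm eDs/p)^p$ sign vectors. Hence $J^E\le cJ^p$ for large $J$, with $c$ independent of $J$. Letting $J\to\infty$ gives $p\ge E$.

**Step 2. A configuration with many free contacts.**

Let $k\ge1$ and $H=rk^2$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^r$. Samples of label 1 are indexed by $(u,h)\in[k]^r\times[H]$, and samples of label 2 by $(u',h')\in[k]^r\times[2H]$. There are $N_0=3rk^{r+2}$ samples.

We use two disjoint families of coordinates, indexed by $c\in\{1-k,\dots,k-1\}^r$ and by $\bar u\in[k]^r$. Define
$$\alpha_c(u,h)=2\langle c,u\rangle-h,\qquad \beta_c(u',h')=2\langle c,u'\rangle-h'-|c|^2,$$
$$\alpha_{\bar u}(u,h)=\begin{cases}h,&u=\bar u,\\2H,&u\ne\bar u,\end{cases}\qquad \beta_{\bar u}(u',h')=h'-|u'-\bar u|^2-\tfrac12 .$$
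The samples are $\alpha(u,h)-R\mathbf 1$ and $\beta(u',h')+R\mathbf 1$, where $\mathbf 1$ is the all-ones vector and $R$ is sufficiently large.

For a pair with different labels, put $\Delta=h+|u'-u|^2-h'\in\mathbb Z$. Then
$$\beta_c-\alpha_c=\Delta-|c-(u'-u)|^2,\qquad
\beta_{\bar u}-\alpha_{\bar u}\ \begin{cases}=-\Delta-\frac12,&\bar u=u,\\ \le-\frac12,&\bar u\ne u.\end{cases}\tag{3}$$
Call the pair a *contact* if $\Delta=0$, and assign to it the coordinate $c=u'-u$. Each triple $(u,h,u')$ gives exactly one contact, so there are $k^{2r}H=N_0k^r/3$ contacts.

A sample and a coordinate together belong to at most one contact. For each contact $e$, we may therefore add its own $t_e\in(0,1/4)$ to both $\alpha_c$ and $\beta_c$ in its assigned coordinate. By (3), the resulting samples have the following properties.

- If $\Delta\ge1$, the pair is more than $2R$ apart in coordinate $c=u'-u$.
- If $\Delta\le-1$, the pair is more than $2R$ apart in coordinate $\bar u=u$.
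- If $\Delta=0$, the pair is exactly $2R$ apart in its assigned coordinate. Let $\xi_e$ equal the unperturbed $\alpha$ in that coordinate, and the unperturbed $\alpha-1/4$ in all the others. In each of the others, the perturbed values satisfy $\beta+1/4\le\xi_e\le\alpha-1/4$. For large $R$, both samples are then within $R-1/4$ of $\xi_e$ in those coordinates.

Thus the separation is $2R$, and all contacts are free.

**Step 3. Choice of $k$.**

Let $\nu=\min\{n,N^{r/(r+2)}\}$ and $k=\lfloor\nu^{1/r}/3\rfloor$.

Suppose $k\ge1$. The configuration uses at most $(3k)^r\le n$ coordinates, and $N_0\le3rN/3^{r+2}\le N$. Set the unused coordinates to zero. Take $\lfloor N/N_0\rfloor$ distant translates with independent perturbations, and add distant samples until there are $N$. This gives
$$E\ge Nk^r/6\ge N\nu/6^{r+1}$$
free contacts.

If $k=0$, then $\nu<3^r$. In this case $\lfloor N/2\rfloor$ distant pairs, each with one free contact, give the same bound.

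Step 1 now proves the first statement. For the second, take $r=2$ and note that a network of depth $d$ and width at most $w$, where $w\ge n$, has at most $dw(w+1)\le2dw^2$ parameters. ∎

### B.2 Proof of Proposition 4.2

Give label 1 to the origin and label 2 to the points of $\{\pm1,\pm3\}^n$ of norm 3. These are at most $4^n$ samples. Add distant samples until there are $N$. The separation is 3, and for $\mu=1$ the cubes of label 2 cover the boundary of $Q=[-3,3]^n$. A robust memorization thus has $\mathcal F(0)<3/2$ and $\mathcal F>3/2$ on $\partial Q$.

Suppose its width is at most $n$, and pad all hidden layers to size $n$. Replace the hidden weight matrices by nearby invertible ones, and replace $\sigma(t)$ by $\max\{t,\varepsilon t\}$ with small $\varepsilon>0$. The resulting function is an affine function composed with a homeomorphism of $\mathbb R^n$. It is constant or open, so its minimum over $Q$ is attained on $\partial Q$. Such functions converge to $\mathcal F$ uniformly on $Q$. Hence $\min_Q\mathcal F=\min_{\partial Q}\mathcal F$, a contradiction. ∎

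### B.3 Proof of Theorem 4.3

If $w<48$, then $n<16$ and Lemma A.2 suffices, because $n+2\le3n$. Assume $w\ge48$.

Let $K=2n+1$. For each $j$, list the distinct numbers $e^\pm_{ij}$ as $e_1<\dots<e_M$, where $M\le2N$. Let $U_j$ and $V_j$ be the piecewise linear interpolants on $[e_1,e_M]$ with $U_j(e_k)=K^k$ and $V_j(e_k)=K^{-k}$. Both are positive, $U_j$ is increasing and $V_j$ is decreasing. Define $S_i$ by (2).

**Property 1.** *If $x\in Q_i$, then $S_i(x)\le2n$.* By monotonicity, each of the $2n$ fractions is at most 1.

**Property 2.** *If $x\in Q_k$ and $y_k\ne y_i$, then $S_i(x)\ge K$.* Take $j$ from (1). If $e^+_{ij}<e^-_{kj}$, then $U_j(x^{(j)})\ge U_j(e^-_{kj})\ge KU_j(e^+_{ij})$. Otherwise $V_j(x^{(j)})\ge V_j(e^+_{kj})\ge KV_j(e^-_{ij})$.

**Step 1. Computing the features.**

Put $r=\min\{\lceil8\sqrt N\rceil,\lfloor w/6\rfloor\}\ge8$. Since $r^2\le81N$, Lemma A.3 computes each $U_j$ and each $V_j$ with width $r$, depth $O(N/r^2)$ and $O(N)$ parameters.

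Process $g=\lfloor w/(6r)\rfloor\ge1$ coordinates at a time, carrying the unprocessed coordinates and the finished features. End each round with a layer that puts each new feature in its own neuron. The width is at most $2n+2rg\le w$.

There are $\lceil n/g\rceil\le1+12nr/w$ rounds, so the depth is
$$O\!\left(\frac N{r^2}+\frac{Nn}{rw}\right).$$
If $r=\lceil8\sqrt N\rceil$, this is $O(1+n\sqrt N/w)$. Otherwise $r\ge w/12$, and it is $O(Nn/w^2)=O(N/w)$.

**Step 2. Testing the cubes.**

Carry the $2n$ features and a running maximum, initially 0. Divide the samples into $O(1+N/w)$ batches of size at most $\lfloor w/3\rfloor-1$. For a batch $B$, use three layers.

1. Compute $z_i=\sigma(K-S_i)$ for $i\in B$.
2. For each label $y$ occurring in $B$, compute $c_y=\sigma\big(1-\sum_{i\in B,\,y_i=y}z_i\big)$.
3. Update the running maximum with $E_B=\sum_y y(1-c_y)$.

The width is at most $2n+\lfloor w/3\rfloor\le w$.

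Let $x\in Q_k$. By Property 2, $c_y=1$ for $y\ne y_k$, so $0\le E_B\le y_k$. By Property 1, $E_B=y_k$ when $k\in B$. The final maximum is therefore exactly $y_k$.

**Step 3. Counting.**

The total depth is as stated, and in particular is $O(N)$. The features use $O(N)$ nonzero parameters per coordinate, the tests use $O(n)$ per sample, and carrying uses $O(n)$ per layer. The total is $O(Nn)$. ∎

## C Proofs for Section 5

For $w<18$, Lemma A.2 gives the upper bound of Theorem 5.1. Assume $w\ge18$.

We use $q=w-2\ge n$ *working registers* $v\in\mathbb R^q$, an output register $\mathsf O$ and a temporary register $Z$. The register $Z$ is zero between the operations below. Let $m$ be the largest power of two with $2m+7\le q$. Then $w/8<m\le w$.

A *shear* adds $u\,\psi(\varphi)$ to the vector $(v,\mathsf O)$. Here $\varphi$ is an affine function that is unchanged by translation along $u$, and $\psi$ is continuous and piecewise linear with $O(1)$ breakpoints. A shear has cost $O(1)$: for each ReLU term of $\psi$, compute it in $Z$, add the appropriate multiple of $uZ$, and reset $Z$. Replacing $u$ by $-u$ gives the exact inverse.

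### C.1 Table Lookup in Occupied Registers

**Lemma C.1.** *Let $\pi,a,b,\Theta,A_0,\dots,A_{m-1},R_0,\dots,R_{m-1}$ be distinct working registers. Let $T$ be a real table indexed by $\{0,\dots,P-1\}\times\{0,\dots,m-1\}^2$, and let $X$ be a compact set of values of $(\pi,a,b,A,R)$. There is a continuous function $f(\pi,a,b,A,R)$ with the following properties.*

**(1)** *If $A=R=0$ and $(\pi,a,b)$ is an index of $T$, then $f=T[\pi,a,b]$.*

**(2)** *On $X$, each of the updates $\Theta\leftarrow\Theta\pm f$ is computed by a program of cost $O(m+P)$ that restores all other registers exactly.*

*Proof.* Enlarge $X$ to contain the finitely many points in (1). Let $\chi(z)=\sigma(1-4|z|)$ and $K=1+2\max|T|$. For $0\le k<m$, define
$$S_k=\max_{0\le\pi'<P}\Big\{\sum_{a'=0}^{m-1}T[\pi',a',k]\big(A_{a'}+\chi(a-a')\big)+K(2\pi\pi'-\pi'^2+1)\Big\},$$
$$f_k=\sigma\big(S_k-R_k-\Gamma(1-\chi(b-k))\big),\qquad F_T=\sum_kf_k,$$
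where $\Gamma>0$ is an upper bound for all $S_k-R_k$ on $X$. On $X$, we have $f_k=0$ unless $|b-k|<1/4$. In particular, at most one $f_k$ is nonzero.

At a point as in (1), the identity $2\pi\pi'-\pi'^2=\pi^2-(\pi-\pi')^2$ and the choice of $K$ show that the maximum is attained at $\pi'=\pi$. Thus $F_T=T[\pi,a,b]+K(\pi^2+1)$ there. Let $F_0$ be the same construction for the zero table, with the same $K$. Then $f=F_T-F_0$ satisfies (1).

For (2), it suffices to implement $\Theta\leftarrow\Theta\pm F_T$, since $F_0$ is handled in the same way.

**Step 1.** By $2m$ shears, add $\chi(a-a')$ to each $A_{a'}$ and $\Gamma(1-\chi(b-k))$ to each $R_k$.

**Step 2.** Set $Z\leftarrow-\sum_kR_k$. For each $\pi'$ in turn, perform simultaneously for all $k$
$$R_k\leftarrow\max\Big\{R_k,\ \sum_{a'}T[\pi',a',k]A_{a'}+K(2\pi\pi'-\pi'^2+1)\Big\}.$$
This costs $P$ in total and raises each $R_k$ by exactly $f_k$. Set $Z\leftarrow Z+\sum_kR_k$, so that $Z=F_T$. Add $\pm Z$ to $\Theta$.

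**Step 3.** Let $\Gamma'=4\max_XF_T$. For $k=0,\dots,m-1$, in this order, perform
$$R_k\leftarrow R_k-Z,\qquad Z\leftarrow\max\{0,\min\{Z,\Gamma'(b-k-\tfrac12)\}\},\qquad R_k\leftarrow R_k+Z .$$
An iteration that starts with $Z=0$ changes nothing. Suppose $f_{k^*}>0$, so that $|b-k^*|<1/4$. For $k<k^*$ we have $b-k-1/2>1/4$, and the iteration changes nothing. For $k=k^*$ we have $b-k-1/2<0$, so the iteration subtracts $f_{k^*}$ from $R_{k^*}$ and clears $Z$. In all cases the increase from Step 2 is undone, and $Z=0$.

**Step 4.** Undo Step 1.

The total cost is $O(m+P)$. ∎

### C.2 Evaluating Step Functions

We first describe ideal computations that may be discontinuous. A *routine* has a real input $t$, called its key, and five further registers that start at zero. One of these, $Y$, holds the answer. There are two kinds of instruction.

- A *test* adds a fixed vector $u$ to the five registers if $\varphi\ge0$, where $\varphi$ is affine in these registers and $t$. Its cost is 1.
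- A *lookup* adds $T[\pi,a,b]$ to one register, where three others hold a valid index of a $P\times m\times m$ table. Its cost is $m+P$.

A key is *$\delta$-clear* if $|\varphi|\ge\delta$ at every test of its run. Part (2) of the next lemma uses the block encoding of Vardi et al. (2022).

**Lemma C.2.** *Let $\theta_1<\dots<\theta_M$, with $M\ge1$, and let $g(t)=g_k$ when exactly $k$ of these numbers are at most $t$.*

**(1)** *A routine of cost $O(M/m^2+m\log(2M))$ computes $g$. Every key at distance at least $\delta$ from all the $\theta_k$ is $\delta$-clear.*

**(2)** *If all $\theta_k$ and $g_k$ are integers in $[0,2^B)$, with $B\ge1$, then a routine of cost $O(B\sqrt M)$ computes $g$. For $\delta\le1/2$, every key at distance at least $\delta$ from $\mathbb Z$ is $\delta$-clear.*

*Proof.* (1) Let $\ell=\lceil\log(M+1)\rceil$, and repeat $\theta_M$ until the list has $2^\ell-1$ entries. Perform binary search with $\ell$ comparisons.

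Record the first $\log m$ outcomes in $a$, the next $\log m$ in $b$ and the rest in $\pi$, each as the next higher binary digit of its register. After $l$ comparisons, $(\pi,a,b)$ indexes a table with $P=\max\{1,2^l/m^2\}$ and determines both the previous pivot and the next one. A lookup adds their difference to $\Theta$, where the initial previous pivot is 0. A test with $\varphi=t-\Theta$ then records the next outcome.

A final lookup adds $g(t)$ to $Y$. Summing the costs $O(m+2^l/m^2)$ over $l\le\ell$ proves (1).

(2) Put $s=\lceil\sqrt M\rceil$ and $\theta_0=0$. The $k$-th *entry* is the pair $(\theta_k-\theta_{k-1},\,g_k-g_{k-1})$. Write each component with $B+1$ binary digits, whose weights are $c_l=2^l$ for $l<B$ and $c_B=-2^B$. For each integer $i\ge0$ with $is<M$, concatenate the digits of entries $is+1,\dots,(i+1)s$ into an integer $W_i$ with $2s(B+1)$ binary digits. Pad the last block with zero entries.

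Use registers $W,\Theta,Y$ and a flag $F$. A test with $\varphi=1$ sets $(W,\Theta,Y)=(W_0,0,g_0)$. For each $i\ge1$, a test with $\varphi=t-\theta_{is}$ adds the difference between the triples $(W_i,\theta_{is},g_{is})$ for $i$ and $i-1$. The registers now hold the triple of the last block $i\ge1$ with $\theta_{is}\le t$, or that of block 0 if there is none.

Next, read $W$ from its most significant digit. If the current digit has place value $2^e$, then $W<2^{e+1}$, and the digit is 1 exactly when $\varphi_e=W-2^e+1/2\ge0$. Process each of the $s$ entries as follows.

1. For each digit of the first component, a test with $\varphi_e$ subtracts $2^e$ from $W$ and adds the digit's weight $c_l$ to $\Theta$.
2. A test with $t-\Theta$ adds 1 to $F$.
3. For each digit of the second component, a test with $\varphi_e-2^{e+1}(1-F)$ adds $c_l$ to $Y$. Then a test with $\varphi_e$ subtracts $2^e$ from $W$.
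4. A test with $F-1/2$ subtracts 1 from $F$, which resets it.

Entry $k$ thus adds $g_k-g_{k-1}$ to $Y$ exactly when $t\ge\theta_k$. At the end, $Y=g(t)$. There are $O(Bs)$ tests, and each either compares $t$ with an integer or has $|\varphi|\ge1/2$. ∎

We now turn routines into programs. For $0<\delta\le1/4$, define two continuous functions, linear between the specified regions:

- $\rho=0$ on $(-\infty,-\delta]$ and $\rho=1$ on $[\delta,\infty)$;
- $\tau=1$ on $[-\delta,\delta]$ and $\tau=0$ outside $(-2\delta,2\delta)$.

Let $H$ be a *history register* that occurs in neither $\varphi$ nor $u$, and let $\Lambda\ge0$. Replace the $s$-th test, $s\ge1$, by the three successive shears
$$\mathsf O\leftarrow\mathsf O+\Lambda\tau(\varphi),\qquad H\leftarrow H+4^s\rho(\varphi),\qquad v\leftarrow v+u\,\rho\big(H-\tfrac34\,4^s\big).\tag{4}$$
Suppose that $0\le H\le4^s/2$ and $|\varphi|\ge\delta$ beforehand. Then the last two shears perform the test exactly, add $4^s$ times its outcome to $H$, and leave $0\le H\le4^{s+1}/2$. The operation (4) is invertible on every state, whether or not these conditions hold.

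**Lemma C.3.** *Suppose a routine of cost $c\ge1$ computes $g:\mathbb R\to[0,\infty)$. Let $X\subset\mathbb R^q$ be compact, $j\in[q]$ and $0<\delta\le1/4$. There are a continuous function $G$ on $X$ and a program of cost $O(c)$ that computes*
$$(v,\mathsf O)\mapsto(v,\max\{\mathsf O,G(v)\})\qquad(v\in X,\ \mathsf O\in\mathbb R),$$
*such that $G(v)\le g(v_j)+1/8$ on $X$, and $G(v)\ge g(v_j)-1/8$ whenever $v_j$ is $2\delta$-clear.*

*Proof.* Use $v_j$ as the key. Among the other working registers, choose five for the routine, one for $H$ and $2m$ for Lemma C.1. Write $v=(t,h)$ with $t=v_j$. Let $X_0=I\times[-1,1]^{q-1}$, where the compact interval $I$ contains all keys that occur in $X$.

Replace the tests by (4). Replace the lookups, in order, by the programs of Lemma C.1, each for the compact set of states reached from $X_0$ at that point. On $X_0$, the resulting program has the form
$$(v,\mathsf O)\mapsto(U(v),\ \mathsf O+\Lambda\omega(v)),$$
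where $\omega\ge0$ is the sum of the values $\tau(\varphi)$. Both $U$ and $\omega$ are continuous and independent of $\mathsf O$ and $\Lambda$. Let $Y(v)$ be the answer register of $U(v)$, and choose $\Lambda\ge\max\{0,\max_{X_0}Y\}$.

Run this program, set $\mathsf O\leftarrow\max\{\mathsf O,Y\}$, and apply the inverses of all the shears and lookups in reverse order. The working registers retrace their states exactly. The result is
$$(v,\max\{\mathsf O,G_0(v)\}),\qquad G_0=Y-\Lambda\omega .$$

Consider first $h=0$. If $t$ is $\delta$-clear, the simulation is exact, so $G_0(t,0)\le Y=g(t)$. If $t$ is $2\delta$-clear, then also $\omega=0$, and $G_0(t,0)=g(t)$. If $t$ is not $\delta$-clear, the simulation is exact up to the first test with $|\varphi|<\delta$. That test gives $\omega\ge1$, so $G_0(t,0)\le0\le g(t)$.

The function $G_0$ is uniformly continuous on $X_0$. Choose $\varepsilon>0$ so small that every $(t,h)\in X$ satisfies
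$$(t,\varepsilon h)\in X_0,\qquad |G_0(t,\varepsilon h)-G_0(t,0)|\le1/8.$$
Multiply $h$ by $\varepsilon$ before the program and divide it by $\varepsilon$ afterwards. Then $G(t,h)=G_0(t,\varepsilon h)$ has the required properties. ∎

### C.3 Proof of Theorem 5.1

Start with $v=(x,0,\dots,0)$ and $\mathsf O=Z=0$, where $x\in\bigcup_iQ_i$. In each application of Lemma C.3, $X$ is the compact set of states of the working registers at that point.

**Step 1. Replacing coordinates by ranks.**

For $j=1,\dots,n$, list the distinct endpoints in coordinate $j$ as $e_1<\dots<e_M$, where $2\le M\le2N$. Let $k^\pm_{ij}$ be the position of $e^\pm_{ij}$ in this list. For $s=1,2$, define
$$\theta^s_k=e_k+\tfrac s3(e_{k+1}-e_k)\quad(1\le k<M),\qquad g^s(t)=1+\#\{k:\theta_k^s\le t\}.$$
Both functions are nondecreasing and satisfy $g^s(e_k)=k$. Choose $\delta\le1/4$ with $0<12\delta\le\min_k(e_{k+1}-e_k)$. Thresholds from different families are at least $4\delta$ apart, so every real number is at distance at least $2\delta$ from one of the two families.

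Apply Lemmas C.2(1) and C.3 to $g^1$ and then to $g^2$, with key $v_j$. Then set $v_j\leftarrow\mathsf O$ and $\mathsf O\leftarrow0$.

If $x\in Q_i$, both values $g^s(x^{(j)})$ lie in $[k^-_{ij},k^+_{ij}]$. Hence the new contents $z_1,\dots,z_n$ of the first $n$ registers satisfy
$$k^-_{ij}-\tfrac18\le z_j\le k^+_{ij}+\tfrac18 .\tag{5}$$
By (1), the integer boxes $B_i=\mathbb Z^n\cap\prod_j[k^-_{ij},k^+_{ij}]$ are disjoint when their labels differ. This step costs $O(Nn/w^2+nw\log N)$.

**Step 2. Describing the integer boxes by step functions.**

Let $h=\lceil\log(2N+1)\rceil$, so that $B_i\subset\{0,\dots,2^h-1\}^n$. Let $\iota_i\in[N]$ be the position of $y_i$ in the sorted list of labels that occur.

An interval of integers is the union of its maximal dyadic subintervals, and there are at most two of these of each length. Decompose coordinates $2,\dots,n$ of $B_i$ in this way. Then $B_i$ is a union of *pieces*
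$$\{k^-_{i1},\dots,k^+_{i1}\}\times I_2\times\dots\times I_n,$$
where $I_j$ is dyadic of length $2^{\ell_j}$. Each box has at most $2^{n-1}$ pieces of each *type* $\ell=(\ell_2,\dots,\ell_n)\in\{0,\dots,h\}^{n-1}$.

Fix a type $\ell$ and a point $\zeta\in\{0,\dots,2^h-1\}^n$. For $j=2,\dots,n$ in turn, list the binary digits of $\zeta_j$ with place values $2^{h-1},\dots,2^{\ell_j}$. Call the combined list $\beta_1,\beta_2,\dots$, and put
$$\kappa_\ell(\zeta)=\zeta_1+2^h\sum_r4^r\beta_r .$$
This integer has $O(nh)$ binary digits. It determines, and is determined by, $\zeta_1$ and the numbers $\lfloor\zeta_j/2^{\ell_j}\rfloor$. So a piece of type $\ell$ is the full preimage under $\kappa_\ell$ of an interval of integers.

Define $g_\ell(t)=\iota_i$ if $\lfloor t\rfloor$ lies in the image of a type-$\ell$ piece of $B_i$, and $g_\ell(t)=0$ if there is no such piece. This is well defined because boxes with different labels are disjoint. The function $g_\ell$ has at most $2^nN$ jumps, all at integers. For $\zeta\in B_i$,
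$$g_\ell(\kappa_\ell(\zeta))\in\{0,\iota_i\}\ \text{ for all }\ell,\qquad g_\ell(\kappa_\ell(\zeta))=\iota_i\ \text{ for some }\ell.\tag{6}$$

**Step 3. Finding the label index.**

Let $\delta=1/(8n)$. For $s=0,\dots,n$, put $c_s=1/4+s/(2n)$ and $z^s=z+c_s\mathbf 1$. If $x\in Q_i$, then (5) gives $\lfloor z^s\rfloor\in B_i$ for every $s$.

Distinct shifts $c_s$ are at least $4\delta$ apart modulo 1. Each coordinate is therefore at distance less than $2\delta$ from $\mathbb Z$ for at most one $s$. There are $n$ coordinates and $n+1$ shifts, so some $s$ is *good*: all coordinates of $z^s$ are at distance at least $2\delta$ from $\mathbb Z$.

For every pair $(s,\ell)$, perform the following operations.

1. Add $c_s$ to $v_1,\dots,v_n$.
2. For $j=2,\dots,n$ and $e=h-1,\dots,\ell_j$, perform the test that subtracts $2^e$ from $v_j$ if $v_j-2^e\ge0$. Number these tests from 1, and implement them by (4) with history register $H=2^{-h}v_1$. This register initially lies in $[0,1]$.
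3. Apply Lemmas C.2(2) and C.3 to $g_\ell$, with key $v_1$.
4. Undo operations 2 and 1.

Let $G$ be the function supplied by Lemma C.3 in operation 3. Let $\omega$ be the sum of the values $\tau(\varphi)$ in operation 2. Neither depends on the constant $\Lambda$ of operation 2, so we may choose $\Lambda\ge\max\{0,\max G\}$. The four operations restore $v$ and replace $\mathsf O$ by $\max\{\mathsf O,G-\Lambda\omega\}$. Fix $x\in Q_i$.

**Property 1.** *For every $(s,\ell)$, we have $G-\Lambda\omega\le\iota_i+1/8$.*

If some test in operation 2 has $|\varphi|<\delta$, then $\omega\ge1$ and $G-\Lambda\omega\le0$. Otherwise all these tests are exact, and their outcomes are the digits $\beta_r$ of $\lfloor z^s\rfloor$. The key is then
$$v_1=z^s_1+2^h\sum_r4^r\beta_r,\qquad\text{so}\qquad\lfloor v_1\rfloor=\kappa_\ell(\lfloor z^s\rfloor).$$
Now (6) and Lemma C.3 give $G\le\iota_i+1/8$.

**Property 2.** *For some $(s,\ell)$, we have $G-\Lambda\omega\ge\iota_i-1/8$.*

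Take a good $s$, and take $\ell$ from the second part of (6) with $\zeta=\lfloor z^s\rfloor$. By induction over the tests in operation 2, each value $\varphi$ differs from a coordinate of $z^s$ by an integer. So all these tests are exact and $\omega=0$. The key differs from $z_1^s$ by an integer, so it is $2\delta$-clear. Lemma C.3 gives the claim.

By the two properties, this step ends with $|\mathsf O-\iota_i|\le1/8$. Its cost is
$$(n+1)(h+1)^{n-1}\cdot O\big(nh\sqrt{2^nN}\big)\le\sqrt N\,(C\log N)^n .$$

**Step 4. Returning the label.**

Set $v_1\leftarrow\mathsf O$ and $\mathsf O\leftarrow0$. Apply Lemmas C.2(1) and C.3, with key $v_1$ and $\delta=1/8$, to the step function that has its jumps at half-integers and maps each $\iota_i$ to $y_i$. The key is at distance at least $3/8$ from the jumps. Hence the final value satisfies $|\mathsf O-y_i|\le1/8$ on $Q_i$. This step costs $O(N/w^2+w\log N)$.

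By Lemma A.1, the program is a network of width $w$ that predicts $y_i$ on every $Q_i$. Adding the costs of the steps proves the first statement of the theorem.

For the second statement, choose $C'\ge2$ so large that $N\ge(2n)^{C'n}$ implies $(C\log N)^n\le N^{1/4}$. If also $N\ge w^8$, then
$$\sqrt N\,(C\log N)^n\le N^{3/4}\le N/w^2,\qquad nw\log N=O(Nn/w^2).$$
Thus $d^*(n,N,w)=O(Nn/w^2)$. Since $N\ge n^2$, Theorem 4.1 gives the matching lower bound. ∎
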